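# Adaptive versus Robust Tolerance of Additive Uncertainty in Constrained Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much larger an unknown additive nonlinearity can be if a controller learns it online instead of treating it as a bounded disturbance. We consider nominally linear discrete-time systems with $n$ states that start at the origin and must keep the state and input in a symmetric polytope with $p$ pairs of facets. The nonlinearity is linear in known features, and only a norm bound on its weights is given. Safety is required for every norm-bounded feature map, under arbitrarily small process noise. For a scalar nonlinearity and $p\ge 2n+2$, we prove that the largest possible ratio between the magnitudes tolerated by the best adaptive and the best robust controller is $\Theta\big(\sqrt{n\min\{n,\log p\}}\big)$. For $k$ nonlinear terms with separate features, matched or not, the upper bound holds with an extra factor $\log(2k)$, and over all symmetric convex constraints the worst ratio is $\Theta(n)$. We also give an adaptive law whose tolerance does not depend on the number of features. On a mission of $T$ steps, it is within a factor $O(\sqrt{k\log(Tp)})$ of the best tolerance for one feature per term, and the logarithmic factor cannot be removed.

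## I. Introduction

A controller facing an unknown nonlinear term can bound the term and reject it as a disturbance, or it can estimate the term and cancel it. Sinha, Harrison, Richards and Pavone [1], [2] built cancellation into robust model predictive control (MPC). They compared the two strategies by the largest magnitude for which each stays feasible, and on a double integrator cancellation won by a factor of about two. In this work, we ask how large such a factor can be when both strategies are carried out optimally.

With an arbitrarily accurate prior model there is no limit. The interesting case is that of a controller that must stay safe while it learns. One might still expect no limit, because a learner makes errors of finite total energy, whereas a robust controller can be surprised at every step, and slow dynamics accumulate those surprises. We show that the advantage is bounded in terms of dimensions alone, and we find its order.

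**Related Work.** Two lines of work bear on this question.

*Limits of adaptation.* Zames [3] proposed measuring adaptation against the best non-adaptive design. Xie and Guo [4] determined how much Lipschitz uncertainty feedback can stabilize in a scalar system. Ho et al. [5] bounded the mistakes of a learning controller by the movement of its estimates. Ho [6] found the exact minimax peak for a scalar system with an unknown pole, where the cost of learning is one identification spike. Boveiri and Mohajerin Esfahani [7] study adaptive laws whose regret depends only weakly on the number of parameters. To our knowledge, no earlier work bounds the ratio of adaptive to robust tolerance for constrained systems of general order.

*Limits of robust control.* Trodden, Maestre and Ishii [8] give spectral conditions under which no robust controller exists. Nonlinear controllers can outperform linear ones under amplitude bounds [9], so our benchmark includes all causal controllers, and not only the affine disturbance feedback [10] used in [1]. Liu and Ozay [11] quantify the value of disturbance preview, with rates that depend on the system. Like them, we use an auxiliary system in which the disturbance acts as a second input.

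**Contributions.** Our results concern symmetric constraints, a zero initial state, and worst-case guarantees that hold for every norm-bounded feature map.

1. Whenever a safe adaptive controller exists, a robust controller that ignores the features is safe for an uncertainty smaller by a factor $O(\min\{n,\sqrt{n\log p}\,\log(2k)\})$ (Theorem 1). The constant is independent of the system matrices, and the horizon is infinite.
2. We add a balancing term to certainty equivalent cancellation. For polytopic constraints, the resulting tolerance is independent of the number of features, provided the mission is finite or the system can recover from an impulse in finite time (Theorem 2).
3. For $k=1$, one family of matched systems shows that both bounds have the right order (Theorem 3). With a single feature, the extremal ratio is attained by cancelling the Chebyshev center estimate of [1].

## II. Problem Formulation

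We consider systems of the form
$$x(t+1)=Ax(t)+Bu(t)+E\theta(t)+v(t),\qquad x(0)=0, \tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, and noise $\|v(t)\|_\infty\le\sigma$. The matrices are known, and $E\in\mathbb R^{n\times k}$ has full column rank. The uncertainty $E\theta$ is *matched* if $\mathrm{Range}(E)\subseteq\mathrm{Range}(B)$, which we do not assume.

A *controller* is any deterministic rule that selects $u(t)$ from $x(0),\dots,x(t)$. It is *safe* if $z(t):=(x(t),u(t))\in\mathcal Z$ for all $t$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the standard basis vectors, and $c,C$ for positive universal constants.

**Assumption 1 (constraints).** The set $\mathcal Z$ is compact, convex and symmetric about the origin, with nonempty interior. If it is a polytope, we write $\mathcal Z=\{z:|\eta_i^\top z|\le1,\ i=1,\dots,p\}$. Otherwise we set $p=\infty$.

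Compactness implies $p\ge n+m$.

**Assumption 2 (structure).** For $j=1,\dots,k$, we have $\theta_j(t)=w_j^\top\phi_j(x(t))$. The feature maps $\phi_j:\mathbb R^n\to\mathbb R^d$ are known and continuous, with $\|\phi_j(x)\|\le1$. The weights are unknown, with $\|w_j\|\le r$.

For $k=1$ this is the model of [1] with a known direction of action. For $k>1$ we give each term its own features, as in the unmatched example of [1], so that $\theta$ can range over the whole box $[-r,r]^k$.

**Definition 1 (tolerances).** Let $r,\sigma>0$. The pair $(r,\sigma)$ is

- *robustly tolerable* if some controller is safe for all noise sequences and all sequences with $\|\theta(t)\|_\infty\le r$;
- *adaptively tolerable with $d$ features* if, for every choice of feature maps in Assumption 2, some controller is safe for all weights and all noise sequences.

The tolerances $r_{\rm rob}$ and $r_{\rm ad}(d)$ are the suprema of the values $r$ that are tolerable for some $\sigma>0$, with $\sup\emptyset=0$. We write $r^T_{\rm ad}(d)$ when safety is required only for $t\le T$.

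Clearly $r_{\rm rob}\le r_{\rm ad}(d+1)\le r_{\rm ad}(d)$. The adaptive controller may depend on the feature maps in any way, and it may explore. Taking the worst case over features reflects certificates such as that of [1], whose constraint tightening uses only their norm bound. Without it, $\phi=0$ would give infinite tolerance.

**Necessary Conditions.** We call a solution $\zeta=(x,u,g)$ of
$$x(t+1)=Ax(t)+Bu(t)+Eg(t),\qquad t\ge0,$$
a *trajectory*. A *response to* $g_0\in\mathbb R^k$ is a trajectory with $\zeta(0)=(0,0,g_0)$. The later values of $g$ in a response are free. The following lemma contains everything we need from an adaptive controller.

**Lemma 1.** Suppose $(r,\sigma)$ is adaptively tolerable, for some $d$, up to time $T\le\infty$. Then the following hold up to time $T$.

- **(P)** *Preview.* Every sequence $g$ with $g(0)=0$ and $\|g(t)\|_\infty\le r$ can be completed to a trajectory with $x(0)=0$ and $z(t)\in\mathcal Z$, by a rule in which $u(t)$ depends only on $g(0),\dots,g(t)$.
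- **(K)** *One kick.* Every $g_0$ with $\|g_0\|_\infty\le r$ has a response with $z(t)\in\mathcal Z$ and with $g(t)=0$ for $t\ge1$.
- **(V)** *Noise.* Some controller is safe at noise level $\sigma$ when $\theta=0$.

*Proof.* Zero features give (V). Next, let $0<\epsilon\le\sigma/\pi$, take $\phi_j(x)=\cos(x_j/\epsilon)\mathbf e_1$, and fix a safe controller for these features. Let $w_j=\omega_j\mathbf e_1$ with $\omega\in[-r,r]^k$.

The function $\cos(\cdot/\epsilon)$ takes every value in $[-1,1]$ within distance $\pi\epsilon$ of any point. Given $\varphi(1),\varphi(2),\ldots\in[-1,1]^k$, we can therefore choose the noise step by step, with $\|v(t)\|_\infty\le\pi\epsilon$, so that
$$\theta(0)=\omega,\qquad \theta_j(t)=\omega_j\varphi_j(t)\quad(t\ge1).$$
Then $z(0)$ is a constant, and $z(t)$ is a $\mathcal Z$-valued function of $\omega,\varphi(1),\dots,\varphi(t)$.

By Tychonoff's theorem, these functions have a cluster point $z[\omega,\varphi]$ for pointwise convergence as $\epsilon\to0$. It has the same dependence on its arguments and satisfies (1) with $v=0$. Since $\mathcal Z$ is convex and symmetric, $\frac12(z[g_0,0]-z[-g_0,0])$ proves (K), and $\frac12(z[r\mathbf 1,g/r]-z[r\mathbf 1,-g/r])$ proves (P). ∎

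## III. From Adaptive to Robust Control

A robust controller receives a new kick at every step. We cannot just add up the responses in (K), because they need not decay. However, (P) lets us use $g$ as an additional input, since we can absorb any bounded signal that we know in advance. We first use this input to make the responses decay on a time scale of order $n$. We then use it again to keep overlapping responses from adding coherently.

Until Theorem 1, we assume that $\mathcal Z$ is a polytope and that (K) holds with $T=\infty$. We rescale $E$ so that $r=1$. We regard $\eta_1,\dots,\eta_p$ as functionals of $\zeta$ and append the $k$ coordinates of $g$, which gives functionals $\eta_1,\dots,\eta_{\bar p}$ with $\bar p=p+k\le2p$.

### A. Fast Recovery from a Kick

Fix a probability vector $\mu\in\mathbb R^{\bar p}$ with positive entries, and define the Euclidean norm $|\zeta|_\mu^2=\sum_i\mu_i(\eta_i^\top\zeta)^2$. For $s\in\mathbb R$, define the symmetric matrix $J_s$ by
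$$g_0^\top J_sg_0=\min\Big\{\sum_{t\ge0}e^{2st}|\zeta(t)|_\mu^2:\ \zeta\text{ is a response to }g_0\Big\}.$$
The state $Eg_0$ lies in the reachable subspace of $(A,[B\ E])$, so it can be steered to zero in finite time. The minimum is therefore finite, and it is attained by a unique response that is linear in $g_0$. The matrix $J_s$ is positive definite and nondecreasing in $s$.

Property (K) bounds $J_s$ for $s<0$. The next lemma carries this information over to $s>0$.

**Lemma 2.** For $s<s'$, we have $\log\det J_{s'}-\log\det J_s\le2n(s'-s)$.

*Proof.* Fix $s$, and work in $\ell_2$ with the norm induced by $|\cdot|_\mu$. Let $\mathcal M$ be the closed subspace of sequences $h(t)=e^{st}\zeta(t)$, where $\zeta$ is a trajectory with arbitrary initial state. Let $\mathcal M_0\subseteq\mathcal M$ consist of those with zero initial state, and let $\mathcal T$ be its orthogonal complement in $\mathcal M$. Then $\dim\mathcal T\le n$. The right shift $S$ maps $\mathcal M_0$ into itself, and the left shift $S^*$ maps $\mathcal M$ into itself. Hence $S^*\mathcal T\subseteq\mathcal T$.

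The weighted responses to $g_0=0$ are exactly the elements of $S\mathcal M_0$. The optimal weighted responses therefore form a $k$-dimensional subspace of $\mathcal M_0$ orthogonal to $S\mathcal M_0$. Let $h_1,\dots,h_k$ be an orthonormal basis of this subspace. For $a\ge1$ we have $h_j\perp S^a\mathcal M_0$, which has two consequences. First, $S^{*a}h_j\in\mathcal T$. Second, after extension by zero to negative times, the translates $h_j(\cdot+a)$ are orthonormal in $\ell_2(\mathbb Z)$.

The projection of $h_j(\cdot+a)$ onto $\mathcal T$ is $S^{*a}h_j$. Applying Bessel's inequality to each vector of an orthonormal basis of $\mathcal T$ gives
$$\sum_{j=1}^k\sum_{t\ge0}t\,|h_j(t)|_\mu^2=\sum_{j=1}^k\sum_{a\ge1}\|S^{*a}h_j\|_{\ell_2}^2\le n. \tag{2}$$
The powers of $S^*$ tend to zero on the finite-dimensional space $\mathcal T$, so each $h_j$ decays exponentially.

Put $\psi(s)=\log\det J_s$. In the basis of $\mathbb R^k$ corresponding to $h_1,\dots,h_k$, we have $J_s=I$. We use the same responses as candidates at $s+\epsilon$. The inequality $\log\det J\le\operatorname{tr}J-k$ and (2) give, as $\epsilon\downarrow0$,
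$$0\le\psi(s+\epsilon)-\psi(s)\le\sum_{j,t}(e^{2\epsilon t}-1)|h_j(t)|_\mu^2\le2n\epsilon+O(\epsilon^2).$$

The function $\psi$ is also left continuous. Indeed, if $s_i\uparrow s$, the optimal responses to a fixed $g_0$ have a pointwise convergent subsequence, and Fatou's lemma gives $g_0^\top J_sg_0\le\lim_i g_0^\top J_{s_i}g_0$. Thus $\psi$ is continuous and its upper right derivative is at most $2n$ everywhere, which proves the claim. ∎

Inequality (2) is a form of the classical fact that the total delay of an all-pass system is bounded by its degree. Exponential weights of rate $1/n$ also appear in the analytic approach to Schäffer's bound on matrix inverses [12], [13]. Here we need several rates, because the $k$ uncertain terms share the same $n$ states.

A *response matrix* is a sequence of matrices $H(t)$ such that $H(\cdot)g_0$ is a response to $g_0$ for every $g_0$. Let $L=1+\lfloor\log_2k\rfloor$.

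**Lemma 3.** There is a response matrix with
$$\max_i\sum_{t\ge0}\|H(t)^\top\eta_i\|_1\le51n, \tag{3}$$
and there is a response matrix with
$$\max_i\sum_{t\ge0}e^{t/(2n)}\|H(t)^\top\eta_i\|_1^2\le73nL^2. \tag{4}$$

*Proof.* We first fix $\mu$ and bound the $\mu$-averages over $i$. For $j\in\{1,2,4,\dots,2^{L-1}\}$, let $s_j=j/(4n)$. Since $j\le n$, property (K) gives, for every $g\in[-1,1]^k$,
$$g^\top J_{-s_j}g\le\sum_{t\ge0}e^{-2s_jt}\le1+2n/j\le3n/j. \tag{5}$$

The eigenvalues of $J_{-s_j}^{-1}J_{s_j}$ are at least one, and their product is at most $e^j$ by Lemma 2. Fewer than $j$ of them exceed $e$. Let $Q_j$ be the spectral projection for these eigenvalues, which is orthogonal for the inner product $J_{-s_j}$. Then $\operatorname{rank}Q_j<j$ and
$$\|J_{s_j}^{1/2}(I-Q_j)g\|^2\le3en/j\qquad\text{for }g\in[-1,1]^k.$$

Set $Q_{2^L}=I$ and $\Pi_j=Q_{2j}-Q_j$. Since $Q_1=0$, the matrices $\Pi_j$ sum to $I$, and $\operatorname{rank}\Pi_j\le3j$. Writing $\Pi_j=(I-Q_j)-(I-Q_{2j})$ and using the monotonicity of $J_s$, we obtain
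$$\|J_{s_j}^{1/2}\Pi_jg\|^2\le(1+2^{-1/2})^2\,3en/j\le24n/j. \tag{6}$$

The Kiefer–Wolfowitz theorem [14] states that a compact set spanning $\mathbb R^D$ carries a probability measure whose second moment matrix $\Sigma$ satisfies $g^\top\Sigma^{-1}g\le D$ on that set. We apply it to the orthogonal projection of the cube onto $\mathrm{Range}(\Pi_j^\top)$. By Cauchy–Schwarz, we get a distribution $\nu_j$ on $[-1,1]^k$ with
$$\|a\|_1^2\le3j\,\mathbb E_{g\sim\nu_j}(a^\top g)^2\qquad\text{for all }a\in\mathrm{Range}(\Pi_j^\top).$$

Let $H_j(\cdot)g$ be the optimal response to $\Pi_jg$ at rate $s_j$. Each vector $H_j(t)^\top\eta_i$ lies in $\mathrm{Range}(\Pi_j^\top)$, so (6) yields
$$\sum_i\mu_i\sum_te^{2s_jt}\|H_j(t)^\top\eta_i\|_1^2\le3j\cdot24n/j=72n.$$
The sum $H=\sum_jH_j$ is a response matrix. By Cauchy–Schwarz and the geometric sum in (5), the $\mu$-average of the sums in (3) is at most $\sum_j\sqrt{72n\cdot3n/j}\le50.2\,n$. By Minkowski's inequality, the $\mu$-average of the sums in (4) is at most $72nL^2$.

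Finally, let $F_i(H)$ be the $i$-th sum in either (3) or (4), and let $R$ be the claimed bound. The $F_i$ are nonnegative and convex on the convex set of response matrices where all of them are finite. Suppose no $H$ satisfies $\max_iF_i(H)\le R$. A separating hyperplane then gives a probability vector $\mu$ with $\sum_i\mu_iF_i(H)\ge R$ for all $H$. Mixing $\mu$ with a small multiple of the uniform distribution contradicts the averaged bounds, which are strictly below $R$. ∎

### B. Balancing Successive Responses

We now subtract from $\theta(t)$ a term $b(t)$ chosen before $\theta(t)$ is seen. It takes the place of the estimate in a cancellation law, but it is chosen as the most harmful value of $\theta(t)$. The argument follows Blackwell's approachability principle [15], with a discounted form of Spencer's hyperbolic cosine potential [16].

**Lemma 4.** Let $H$ be a response matrix for which the left side of (4) is at most $V$. One can choose $b(t)\in[-1,1]^k$ from $\theta(0),\dots,\theta(t-1)$, with $b(0)=0$, so that the trajectory
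$$\zeta(t)=\sum_{\tau\le t}H(t-\tau)\big(\theta(\tau)-b(\tau)\big) \tag{7}$$
satisfies $|\eta_i^\top\zeta(t)|\le\sqrt{8V\log(6n\bar p)}$ for all $i$, all $t$, and all sequences $\theta$ in $[-1,1]^k$.

*Proof.* Let $\rho=e^{1/(4n)}$ and $\beta>0$. For $j\ge0$, define
$$a_{ij}=\beta\rho^jH(j)^\top\eta_i,\qquad\alpha_{ij}=2\|a_{ij}\|_1,\qquad\omega_{ij}=\prod_{0\le l<j}\cosh\alpha_{il}.$$
Then $1=\omega_{i0}\le\omega_{ij}\le\Omega:=e^{2\beta^2V}$. The scaled value of constraint $i$ at time $t+j$, before and after step $t$, is
$$y_{ij}(t)=\beta\rho^j\eta_i^\top\sum_{\tau<t}H(t+j-\tau)(\theta(\tau)-b(\tau)),\qquad y'_{ij}(t)=y_{ij}(t)+a_{ij}^\top(\theta(t)-b(t)).$$
Thus $y'_{i0}(t)=\beta\eta_i^\top\zeta(t)$ and $y_{ij}(t+1)=y'_{i,j+1}(t)/\rho$. Define
$$\Phi(t)=\sum_{i,j}\omega_{i,j+1}(\cosh y_{ij}(t)-1),\qquad\Phi'(t)=\sum_{i,j}\omega_{ij}(\cosh y'_{ij}(t)-1).$$
We choose $b(t)=\operatorname{sign}G(t)$ entrywise, where
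$$G(t)=\sum_{i,j}\omega_{ij}\sinh(y_{ij}(t))\,\frac{\sinh\alpha_{ij}}{\alpha_{ij}}\,a_{ij}.$$
Terms with $\alpha_{ij}=0$ are omitted, and $\operatorname{sign}0=0$. All these series converge, because $a_{ij}$ and $y_{ij}(t)$ are square-summable in $j$.

For $|\delta|\le\alpha$, convexity gives
$$\cosh(y+\delta)\le\cosh y\cosh\alpha+\delta\sinh y\,\frac{\sinh\alpha}{\alpha}.$$
We sum this inequality with weights $\omega_{ij}$. Since $G(t)^\top(\theta(t)-b(t))\le0$, we get
$$\Phi'(t)\le\Phi(t)+\sum_{i,j}(\omega_{i,j+1}-\omega_{ij})\le\Phi(t)+\bar p(\Omega-1).$$
Moreover, $\cosh(y/\rho)-1\le\rho^{-2}(\cosh y-1)$, so $\Phi(t+1)\le\rho^{-2}\Phi'(t)$.

As $\Phi(0)=0$ and $(1-\rho^{-2})^{-1}\le3n$, it follows that $\Phi'(t)\le3n\bar p(\Omega-1)$. The term with $j=0$ then gives $\cosh(\beta\eta_i^\top\zeta(t))\le3n\bar p\,\Omega$. Hence
$$|\eta_i^\top\zeta(t)|\le2\beta V+\beta^{-1}\log(6n\bar p),$$
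and we minimize over $\beta$. ∎

### C. The Value of Adaptation

**Theorem 1.** Consider system (1) under Assumptions 1 and 2, and let
$$\kappa=C\min\{n,\ \sqrt{n\log p}\,\log(2k)\}.$$
If $(r,\sigma)$ is adaptively tolerable with $d\ge1$ features, then $(\lambda r/\kappa,(1-\lambda)\sigma)$ is robustly tolerable for every $\lambda\in(0,1)$. In particular,
$$r_{\rm rob}\le r_{\rm ad}(d)\le\kappa\,r_{\rm rob}.$$

*Proof.* Normalize $r=1$. Lemma 1 gives (P), (K) and (V). Suppose first that $p<\infty$, $v=0$ and $\|\theta(t)\|_\infty\le1$. Form the trajectory $\zeta=(x,u,g)$ in (7), using either (3) with $b=0$ or (4) with Lemma 4, whichever is better. Then $z(t)\in\gamma\mathcal Z$ and $\|g(t)\|_\infty\le\gamma$, where
$$\gamma=\min\{51n,\ L\sqrt{584\,n\log(6n\bar p)}\}.$$

Because $H(0)g_0=(0,0,g_0)$, both $u(t)$ and $g'(t):=\theta(t)-g(t)$ depend only on $\theta(0),\dots,\theta(t-1)$. Also $g'(0)=0$ and $\|g'(t)\|_\infty\le\gamma+1$. Apply (P) to $g'/(\gamma+1)$, multiply the result by $\gamma+1$, and add it to $\zeta$. The sum is a trajectory driven by $g+g'=\theta$. It stays in $(2\gamma+1)\mathcal Z$, and its input at time $t$ uses only past values of $\theta$. Since $6n\bar p\le12p^2$, we have $2\gamma+1\le\kappa$ for a suitable $C$.

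If $p=\infty$, we run this construction with (3) on a symmetric polytope between $\mathcal Z$ and $2\mathcal Z$. This costs a factor of two.

Now let $\|\theta(t)\|_\infty\le\lambda/\kappa$ and $\|v(t)\|_\infty\le(1-\lambda)\sigma$. After each step, the controller writes the observed residual $x(t+1)-Ax(t)-Bu(t)$ as $E\theta+v$ in any way that respects these bounds. It applies the construction above, scaled by $\lambda/\kappa$, to the first part. It applies the controller in (V), scaled by $1-\lambda$, to a simulated system driven by the second part. The sum of the two inputs keeps $z(t)$ in $\lambda\mathcal Z+(1-\lambda)\mathcal Z=\mathcal Z$. ∎

**Remark 1.** Suppose adaptive safety is known only when all $k$ terms share one feature map with $d\ge k$ entries. Stacking $k$ scalar features and dividing by $\sqrt k$ shows that Theorem 1 still holds, with $\kappa\sqrt k$ in place of $\kappa$.

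## IV. An Adaptation Law for Many Features

With many features, a learner can be surprised many times before it has seen them all. We show that the conditions of Lemma 1, which involve only one surprise, nevertheless suffice at a small loss.

**Theorem 2.** Consider system (1) under Assumptions 1 and 2, with $p<\infty$. Suppose (P), (K) and (V) hold for $(r,\sigma)$ up to time $T\le\infty$. Suppose also that, for an integer $N\ge1$, the responses in (K) can be chosen with $z(t)=0$ for $N<t\le T$. Then, for every $d$,
$$r^T_{\rm ad}(d)\ge\frac{c\,r}{\sqrt{k\log(Np)}}.$$
In particular, for every finite $T\ge1$ and with no recovery assumption,
$$\frac{c\,r^T_{\rm ad}(1)}{\sqrt{k\log(Tp)}}\le r^T_{\rm ad}(d)\le r^T_{\rm ad}(1).$$

*Proof.* Normalize $r=1$, and let the noise level be a small $\sigma_1>0$. We construct a controller that keeps $z(t)$ in $\Gamma\mathcal Z$, with $\Gamma\le C\sqrt{k\log(Np)}$, for every sequence of feature values. Dividing all signals by $\Gamma$ then proves the first claim. The second follows from Lemma 1 with $N=T$.

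*Estimator.* We use a standard gradient law with a dead zone [17]. Applying $E^\dagger$ to the observed residual gives a measurement $\theta^{\rm m}(t)$ with $\|\theta^{\rm m}(t)-\theta(t)\|_\infty\le\delta:=\|E^\dagger\|_\infty\sigma_1$. Starting from $\hat w_j(0)=0$, set
$$\hat\theta_j=\hat w_j^\top\phi_j,\qquad\xi_j=\operatorname{sign}(\theta^{\rm m}_j-\hat\theta_j)\big(|\theta^{\rm m}_j-\hat\theta_j|-\delta\big)_+,\qquad\hat w_j(t+1)=\hat w_j(t)+\xi_j(t)\phi_j(x(t)).$$
The number $\xi_j$ lies between $0$ and $\theta_j-\hat\theta_j$, and within $2\delta$ of the latter. Expanding the square gives
$$\|\hat w_j(t+1)-w_j\|^2\le\|\hat w_j(t)-w_j\|^2-\xi_j(t)^2.$$
With $\chi(t)=\|\xi(t)\|_\infty$, it follows that $\sum_t\chi(t)^2\le k$ and $\|\hat\theta(t)\|_\infty\le2$. For $\sigma_1$ small enough, we also have
$$E\theta(t)+v(t)=E(\hat\theta(t)+\xi(t))+v'(t),\qquad\|v'(t)\|_\infty\le\sigma, \tag{8}$$
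where $\xi(t)$ and $v'(t)$ are known at time $t+1$.

*Balancing term.* Let $\mathcal K$ be the set of all responses as in (K) that have $z(t)=0$ for $N<t\le T$. It is compact and symmetric. For $\zeta\in\mathcal K$, delay $\zeta$ by $t$ steps and let $\Delta_t(\zeta)$ be the array of its $p$ constraint values at all times up to $T$. This array has at most $Np$ nonzero entries, all in $[-1,1]$. With $q=\max\{2,\log(Np)\}$, we thus have $\|\Delta_t(\zeta)\|_q\le3$.

As in the $p$-norm algorithms of online learning [18], we use the potential $F=\|\cdot\|_q^2$. For $q\ge2$ it satisfies [19]
$$F(\Psi+\Delta)\le F(\Psi)+\langle\nabla F(\Psi),\Delta\rangle+(q-1)\|\Delta\|_q^2. \tag{9}$$

The controller maintains a *plan*, which is a linear combination of delayed elements of $\mathcal K$ and is initially zero. Let $\Psi(t)$ be its array of constraint values before step $t$, and put $\Lambda=9(q-1)$. Step $t$ has two parts.

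1. Before acting, find $\zeta^\star\in\mathcal K$ that maximizes $\langle\nabla F(\Psi(t)),\Delta_t(\zeta)\rangle$. Write the maximum as $4\Lambda a(t)\ge0$, and let $g^\star(t)$ be the kick to which $\zeta^\star$ responds. Subtract $a(t)\zeta^\star$, delayed by $t$, from the plan.
2. After observing $\xi(t)\neq0$, choose a response in $\mathcal K$ to $\xi(t)/\chi(t)$. Multiply it by $\chi(t)$, delay it by $t$, and add it to the plan.

By (9) and the maximality of $\zeta^\star$,
$$F(\Psi(t+1))-F(\Psi(t))\le\Lambda\big(-4a^2+4a\chi+(a+\chi)^2\big)\le\Lambda(6\chi^2-a^2).$$
Summing over time gives $\|\Psi(t)\|_\infty\le\sqrt{6\Lambda k}$ and $a(t)\le\sqrt{6k}$.

*Control input.* We add the inputs of three solutions:

- the plan, which is driven by $\xi(t)-a(t)g^\star(t)$;
- the rule in (P), scaled by $2+\sqrt{6k}$, driven by $\hat\theta(t)+a(t)g^\star(t)$;
- the controller in (V), driven by $v'(t)$.

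The plan's input at time $t$ does not depend on $\xi(t)$, because responses start with zero input. The signal driving the second solution is known at time $t$ and vanishes at $t=0$. The controller is therefore causal. By (8), the three solutions add up to the true state and input, so we may take $\Gamma=\sqrt{6\Lambda k}+\sqrt{6k}+3$. ∎

**Remark 2.** If $E=B$ and the input constraints leave room for cancellation, the rule in (P) can be $u=-g$. The law above then cancels $\hat\theta+ag^\star$, the estimate plus a deliberate bias toward the most harmful error. Proposition 1 below shows what can be lost without such a correction.

## V. Examples

Our examples are delay lines with one input and one matched uncertain term:
$$x_1(t+1)=u(t)+\theta(t)+v_1(t),\qquad x_{i+1}(t+1)=x_i(t)+v_{i+1}(t)\quad(i<n). \tag{10}$$
We impose $|u|\le1$ and $x\in\mathcal X$, where $\mathcal X$ contains the unit $\ell_1$ ball. Then (P) holds with $r=1$ and $u=-g$. With $u=0$, property (K) holds with $r=1$ and $N=n$, and (V) holds for small $\sigma$.

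We will use the following *orthonormal features*. Let $\phi(x)=\Upsilon(x_1/\epsilon)$, where $\Upsilon$ is a continuous curve of period one in the unit ball that starts at $\mathbf e_1$ and passes through $\mathbf e_2,\dots,\mathbf e_d$. Noise of size at most $\epsilon$ in the first coordinate can then enforce $\phi(x(t))=\mathbf e_{t+1}$ for $t<d$. In that case $\theta(t)$ is entry $t+1$ of the weight vector $w$, and the history up to time $t$ does not depend on this entry.

**An Extremal System.** The first example shows that Theorems 1 and 2 have the right order for $k=1$.

**Theorem 3.** Let $n\ge2$ and $p\ge2n+2$ be integers, and put $\ell=\min\{n,\lfloor\log_2p\rfloor\}$. There is a system (10) with at most $p$ two-sided constraints for which:

1. $0<r_{\rm rob}\le C/\sqrt{n\ell}$;
2. $r_{\rm ad}(1)\ge1$, and cancelling the Chebyshev center estimate is safe for every $r<1$ under sufficiently small noise;
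3. $r_{\rm ad}(d)\ge c/\sqrt\ell$ for every $d$, while $r^T_{\rm ad}(d)\le1/\sqrt\ell$ whenever $d\ge\ell$ and $T\ge\ell$.

*Proof.* Let $M=\lfloor n/\ell\rfloor\ge n/(2\ell)$. Balister et al. [20] proved that, in every degree $D\ge2$, some polynomial with coefficients $\pm1$ has modulus at least a universal constant times $\sqrt D$ on the unit circle. Hence there is a polynomial $\pi(\omega)=\sum_{b<M}\pi_b\omega^b$ with $|\pi_b|\le|\pi_0|=1$ and $|\pi(\omega)|\ge\delta_0\sqrt M$ for $|\omega|=1$, where $\delta_0>0$ is universal. For $M\le2$ we take $\pi=1$. Define
$$\mathcal X=\Big\{x:\ \|x\|_\infty\le1,\quad\sum_{a=1}^{\ell}\Big|\sum_{b=0}^{M-1}\pi_b\,x_{a+\ell b}\Big|\le1\Big\}. \tag{11}$$
This set contains the unit $\ell_1$ ball. Together with the input bound, it uses $n+1+2^{\ell-1}\le p$ two-sided constraints.

*Part 1.* The input $u=0$ tolerates every $r<1/n$, so $r_{\rm rob}>0$. Suppose a controller is robustly safe at magnitude $r$. Take $v=0$, put $y(t)=u(t)+\theta(t)$, and let $T$ be a large multiple of $\ell$. Let $K\subset\mathbb R^T$ be the polytope of sequences $y(0),\dots,y(T-1)$ for which $x(1),\dots,x(T)\in\mathcal X$.

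After any history, the next value of $y$ can be anywhere in an interval of length $2r$. Backward induction on the sections of $K$, using Fubini's theorem, gives $\operatorname{vol}K\ge(2r)^T$.

Define the circulant map $(Ry)(t)=\sum_b\pi_b\,y((t-\ell b)\bmod T)$. Its eigenvalues are values of $\pi$ on the unit circle, so $|\det R|\ge(\delta_0\sqrt M)^T$. For $y\in K$, split $Ry$ into consecutive blocks of length $\ell$, numbered from one. For $i\ge M$, the $\ell_1$ norm of block $i$ equals the sum in (11) at $x(i\ell)$, so it is at most one. Each earlier block has $\ell_1$ norm at most $\ell M\le n$. Therefore
$$(2r\delta_0\sqrt M)^T\le\operatorname{vol}(RK)\le n^n\,(2^\ell/\ell!)^{T/\ell}\le n^n(2e/\ell)^T.$$
Letting $T\to\infty$ gives $r\le e/(\delta_0\ell\sqrt M)\le C/\sqrt{n\ell}$.

*Part 2.* Let $\Theta(0)=[-r,r]$ and
$$\Theta(t+1)=\Theta(t)\cap\{w':|x_1(t+1)-u(t)-w'\phi(x(t))|\le\sigma\}.$$
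Let $\hat w(t)$ be the midpoint of $\Theta(t)$, and apply $u(t)=-\hat w(t)\phi(x(t))$, so that $|u(t)|\le r$. Both $w$ and $\hat w(t+1)$ lie in $\Theta(t+1)$, which gives
$$|u(t)+\theta(t)|\le|\hat w(t+1)-\hat w(t)|+2\sigma.$$
The midpoint of nested intervals moves by at most the decrease in their half-length, as used in [5], [6]. Its total movement is thus at most $r$. Hence $\|x(t)\|_1\le r+(2n+n^2)\sigma$, which is at most one for small $\sigma$.

*Part 3.* We have $n+1\le2^\ell$, so there are at most $2^{\ell+1}$ constraints. Theorem 2 with $N=n$ and $T=\infty$ gives the lower bound.

For the upper bound, use the orthonormal features. For each $t<\ell$, choose entry $t+1$ of $w$ to be $\pm r/\sqrt\ell$, with the sign of $u(t)$. Set the other entries to zero. At time $\ell$ only the first $\ell$ states can be nonzero, so (11) requires $r\sqrt\ell\le1+\ell\epsilon$. We let $\epsilon\to0$. ∎

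**Corollary 1.** Let $n\ge2$ and $p\ge2n+2$. Over all $d$ and all systems under Assumptions 1 and 2 with $n$ states, $k=1$, at most $p$ two-sided constraints and $r_{\rm rob}>0$,
$$\sup\frac{r_{\rm ad}(d)}{r_{\rm rob}}=\Theta\Big(\sqrt{n\min\{n,\log p\}}\Big).$$
For each fixed $d$, the supremum is at least $c\sqrt n$. If $k$ and $p$ are unrestricted, the supremum over all $d$ is $\Theta(n)$.

*Proof.* Combine Theorems 1 and 3. ∎

**Remark 3.** The simulations in [1] start from prior data. To model this, suppose each weight vector is known to within $\varepsilon r$ of a given center of norm at most $(1-\varepsilon)r$, where $0<\varepsilon\le1$, and require safety for every such center. Taking the center to be zero shows that the adaptive tolerance is at most $r_{\rm ad}(d)/\varepsilon$. Conversely, relax the input bound in Theorem 3 to $1/\varepsilon$ and cancel the known part. The proof of Part 1 does not use the input bound, so the worst ratio for $k=1$ becomes $\Theta(\varepsilon^{-1}\sqrt{n\min\{n,\log p\}})$.

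**Cancellation without Balancing.** The second example concerns laws that combine cancellation with affine disturbance feedback:
$$u(t)=\bar u(t)+\sum_{\tau<t}K_{t,\tau}\,\tilde d(\tau)-\hat w(t)^\top\phi(x(t)). \tag{12}$$
Here $\tilde d=\mathbf e_1(\theta-\hat w^\top\phi)+v$ is the uncancelled disturbance, and the offsets and gains are fixed in advance. We assume that $\hat w(t)$ lies in the span of the past features. This covers gradient laws started at zero, ridge regression, and the Chebyshev center with a centered ball as prior.

**Proposition 1.** Let $n\ge2$ be a power of two, let $U$ be an $n\times n$ Hadamard matrix, and consider (10) with $\mathcal X=\{x:\|Ux\|_\infty\le1\}$ and $d\ge n$. Then $r_{\rm ad}(d)\ge c/\sqrt{\log n}$, but the adaptive tolerance achievable by laws of the form (12) is at most $1/\sqrt n$.

*Proof.* The first claim follows from Theorem 2 with $N=n$ and $p=n+1$.

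For the second, use the orthonormal features and take $w$ supported on its first $n$ entries. The cancellation term then vanishes for $t<n$. Hence $x(n)=\bar x+Q\tilde w$, where $\tilde w\in\mathbb R^n$ is within distance $\sqrt n\,\epsilon$ of those entries, and $Q$ is unit triangular after reversing its rows. Since $\|UQ\|_F^2=n\|Q\|_F^2\ge n^2$, some row of $UQ$ has norm at least $\sqrt n$. Choosing $w$ along this row, with the worse of the two signs, gives $\sqrt n(r-\sqrt n\,\epsilon)\le1$. We let $\epsilon\to0$. ∎

The proposition does not cover an MPC that re-optimizes its offsets and gains online, as the scheme of [1] does.

## VI. Conclusions and Future Work

For symmetric constraints, a zero initial state and guarantees that hold for every norm-bounded feature map, learning increases the tolerable additive uncertainty by a factor bounded in terms of dimensions alone. For one uncertain term, the worst-case factor has order $\sqrt{n\min\{n,\log p\}}$ when $p\ge2n+2$. Within this model, a larger improvement must come from prior data, from further knowledge of the features, or from a suboptimal robust benchmark.

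Three quantitative questions remain open. We do not know whether the factor $\log(2k)$ in Theorem 1 is needed. For $k=1$ and large $d$, our bounds on the worst ratio differ by a factor $\sqrt{\min\{n,\log p\}}$. We also do not know whether Theorem 2 holds on the infinite horizon with $n$ in place of the recovery time $N$. Finally, our constructions assume access to the rules in Lemma 1, and turning them into an efficient receding horizon scheme is left for future work.
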